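\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb}
\newcommand{\MZ}{\textsc{MultiZenoTravel}}
\newcommand{\stat}[1]{\par\medskip\noindent{\bf #1}:}
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{General \MZ: a $(2+\varepsilon)$-Approximation of the Pareto Front at No Extra Cost, and NP-Hardness below 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \MZ{} planning benchmark, $p$ single-seat planes carry $t>p$ passengers from one city to another, and passengers may change planes. The objectives are the makespan and the total landing cost. We determine how closely its Pareto front can be approached in polynomial time on arbitrary networks when the cost may not increase, assuming $\mathrm{P}\neq\mathrm{NP}$.
First, we prove that every plan, on any directed or undirected network, can be replaced by a simple relay of planes that costs no more and takes at most twice as long.
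Second, we derive a solver that matches every Pareto point within a factor $2+\varepsilon$ in makespan at no extra cost, in time polynomial in the size of the network, $t$ and $1/\varepsilon$.
Finally, we prove that the factor $2-\varepsilon$ is NP-hard on undirected, not necessarily metric, networks, even if cost and fleet may grow by a factor $1+\delta(\varepsilon)$. For the excess of the makespan over the shortest trip, the threshold is 2 already on metric cliques.
\end{abstract}

\section{Introduction}

Planners are compared on benchmarks, and a benchmark says the most when its optimum is known. With two objectives the optimum is a set, the Pareto front. It consists of the objective vectors that cannot be improved in one coordinate without a loss in the other. When the front is out of reach, one would at least like a set of plans at a proved distance from it.

\MZ{} was designed to supply such reference fronts. A fleet of $p$ single-seat planes has to bring $t$ passengers from a city $I$ to a city $G$. Flights take time, landings cost money, and both the makespan and the total cost are to be minimized.

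All passengers are alike and so are all planes, so the problem seems close to a shortest path problem. The difference is that passengers may change planes. The empty trip from $G$ back to $I$ can then be cut into pieces that different planes fly at the same time, and one plane can fly pieces of many such trips. We show that, under a cost budget, this interleaving gains at most a factor 2 over a simple relay, and that it is NP-hard to guarantee any fixed part of that gain.

\subsection{Previous Works}

The benchmark originates in \cite{SSV,KSV}. Quemy and Schoenauer \cite{QS} treated symmetric instances in which flights between intermediate cities are too long to be useful. Quemy, Schoenauer and Dreo \cite{QSD} introduced the version on arbitrary networks, which is our starting point. For metric cliques they propose a solver that enumerates exponentially many candidates. For other networks they propose a reduction to cliques whose size depends on the number of non-dominated paths, and they ask on which graphs it is polynomial. That reduction does not always preserve the front: Section~\ref{sec:returns} gives a four-city instance whose least makespan it raises from at most 5 to at least 7. Our proofs use none of the results of \cite{QSD}.

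The complexity and approximability of single-objective planning benchmarks were studied in \cite{H,HMR}. In vehicle routing, the closest work is by G{\o}rtz, Nagarajan and Ravi \cite{GNR}. They give an $O(\log^3 n)$-approximation for the makespan of preemptive multi-vehicle Dial-a-Ride in an $n$-point metric, with one transfer per object. Their requests are arbitrary, but their distances are symmetric and there is no second objective. We know of no published polynomial-time guarantee for the front of general \MZ.

Several of our tools are classical. Cutting a tour at regular intervals and averaging over the offset come from \cite{FHK,HRK}, and a random partition is also used in \cite{GNR}. Systematic sampling is taken from \cite{Madow}. Sorting fractional items into unit slots is the device of Shmoys and Tardos \cite{ST}, whose guarantee for scheduling has the same form as ours. Rounding one objective in a dynamic program follows \cite{Hassin}. Approximate Pareto sets are studied in \cite{PY} and, with one exact objective, in \cite{HBR}. What we call delay is a form of the regret of \cite{FS}.

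\subsection{Our Contribution}

Let $L$ be the duration of a shortest trip from $I$ to $G$. Our first contribution is structural. On any network, a plan of makespan $T$ can be replaced by a \emph{relay plan} of makespan at most $2T-L$ and no larger cost. In a relay plan the planes are ordered, each hands at most one passenger to its predecessor, and nobody changes planes twice.

Our second contribution is a solver, polynomial in the size of the network, $t$ and $1/\varepsilon$. It approximates the whole front within $2+\varepsilon$ in makespan and loses nothing in cost. It needs neither symmetry, nor the triangle inequality, nor a bound on the number of non-dominated paths.

Our third contribution is that no polynomial-time algorithm achieves $2-\varepsilon$ unless $\mathrm{P}=\mathrm{NP}$, whatever kind of plan it outputs. This holds on general undirected networks, even with a small constant allowance, depending on $\varepsilon$, on the cost and on the fleet. On the metric cliques of \cite{QSD}, the factor 2 is optimal for the delay $T-L$, and the makespan itself cannot be approximated within $5/4-\varepsilon$.

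\subsection{Outline}

Section~\ref{sec:problems} defines the problem, states the two theorems and extracts from any plan its empty trips back to $I$. Section~\ref{sec:relay} rebuilds the plan as a relay, and Section~\ref{sec:solver} gives the solver. Section~\ref{sec:hard} constructs the hard instances.

\section{\MZ{} problems}\label{sec:problems}

\subsection{Instances}

An instance consists of:
\begin{itemize}
\item a directed graph $U=(V,E)$ of cities, with two distinct cities $I$ and $G$ that can reach each other;
\item a rational duration $d_e>0$ for each arc and a rational landing cost $c_v\ge0$ for each city;
\item $p\ge1$ planes and $t>p$ passengers, all at $I$ at time $0$.
\end{itemize}
We write $k=t-p$. For $t\le p$ no plane has to come back, and the problem is the bi-objective shortest path problem. Every plan has at least $t$ flights, so we count $t$ in unary in the size of an instance, as a PDDL file does.

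An instance is \emph{undirected} if each arc has a reverse arc of the same duration. It is a \emph{metric clique} if moreover all pairs of cities except $\{I,G\}$ are joined and the durations come from a metric. No metric assumption is made on other instances.

A \emph{plan} $\pi$ gives each plane a sequence of timed flights forming a walk from $I$. It gives each passenger $x$ a sequence of these flights forming a walk $P_x$ from $I$ to $G$. In each sequence, a flight takes off no earlier than the previous one lands. A flight is either \emph{loaded}, with one passenger, or \emph{empty}. Planes may end anywhere. The makespan $M(\pi)$ is the time of the last landing, and $C(\pi)$ is the total cost of all landings. The \emph{delay} is $M(\pi)-L$, where $L$ is the least duration of a walk from $I$ to $G$.

\subsection{Approximate Fronts}

\stat{Definition} (Approximation) A set of plans is a \emph{$(\rho,\rho')$-approximation} of the front if, for every plan $\pi$, it contains a plan of makespan at most $\rho M(\pi)$ and cost at most $\rho' C(\pi)$.

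\stat{Theorem I} Given an instance and $\varepsilon\in(0,1]$, one can compute, deterministically and in time polynomial in the size of the instance and $1/\varepsilon$, a set of plans that contains, for every plan $\pi$, a plan $\pi'$ with
\[
C(\pi')\le C(\pi)\qquad\text{and}\qquad M(\pi')-L\le(2+\varepsilon)\,(M(\pi)-L).
\]
In particular, this set is a $(2+\varepsilon,1)$-approximation of the front.

\stat{Theorem II} For every $\varepsilon>0$ there is $\delta>0$ such that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm computes any of the following:
\begin{enumerate}
\item a $(2-\varepsilon,1+\delta)$-approximation of the front, on undirected instances;
\item a plan with makespan within $2-\varepsilon$ of the minimum, on directed instances with zero costs;
\item a plan with delay within $2-\varepsilon$ of the minimum, or makespan within $5/4-\varepsilon$ of the minimum, on metric cliques with zero costs.
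\end{enumerate}
This remains true if the output may use $(1+\delta)p$ planes, and if all durations and costs lie in a finite set that depends only on $\varepsilon$.

\subsection{Returns}\label{sec:returns}

Both theorems rest on one decomposition. Fix a plan of makespan $T$. Removing a passenger's flights from the time interval $[0,T]$ leaves her \emph{waits}. The first is at $I$ and the last at $G$. Removing a plane's loaded flights leaves its \emph{runs}, during which it flies empty or stands still. Waits and runs of length zero are kept.

\stat{Definition} (Return) A \emph{return} is an alternating sequence of waits and runs, from the last wait of some passenger to the first wait of some passenger, such that:
\begin{itemize}
\item a wait and the run after it in the sequence both begin at the landing of the same loaded flight;
\item a run and the wait after it in the sequence both end at the take-off of the same loaded flight.
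\end{itemize}

Read the waits backward in time and the runs forward. A return then becomes a continuous trajectory from $G$ at time $T$ to $I$ at time $0$. Its flights are all empty and form a walk from $G$ to $I$. If $W$ is the total length of its waits and $F$ that of its runs, then
\begin{equation}\label{eq:F}
F=W-T.
\end{equation}

\stat{Property I} A plan with $t$ passengers and $p$ planes has $t-p$ returns in which, altogether, no wait or run occurs twice.

\stat{Proof} The two rules give a unique successor to every wait that is not a first wait, and to every run that is not a last run. No wait or run has two predecessors, and last waits have none. Following successors from the $t$ last waits therefore gives $t$ disjoint finite sequences. At most $p$ of them end in a last run. The others end in a first wait.\done

\stat{Example} Take the undirected path $I,C_1,C_2,G$ with unit durations, $p=3$ and $t=4$. Write $\Rightarrow$ for a loaded leg and $\to$ for an empty one. The routes
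\[
I\Rightarrow G\to C_2\Rightarrow G,\qquad I\Rightarrow C_2\to C_1\Rightarrow G,\qquad I\Rightarrow C_1\to I\Rightarrow G
\]
give makespan 5, with one return shared by three planes. The reduction of \cite[Section 2.4]{QSD} produces cities at distances $(1,2)$ and $(2,1)$ from $(I,G)$, with no flight between them. There, a return must fly $G\to C_1$ or $C_2\to I$, and the plane that does so later boards a passenger who still has to reach $G$. The makespan is at least $3+2+2$ or $2+2+3$, that is, at least 7.

\section{Relay Plans}\label{sec:relay}

\subsection{Definitions}

\stat{Definition} (Relay plan) A \emph{relay plan} has cities $v_0=G,v_1,\dots,v_{p-1},v_p=G$, not necessarily distinct, such that the route of plane $i$ consists of:
\begin{enumerate}
\item a loaded \emph{first leg} from $I$ to $v_{i-1}$, where it leaves its passenger;
\item a walk from $v_{i-1}$ to $v_i$ in which empty legs alternate with \emph{through trips}, each carrying a new passenger from $I$ to $G$;
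\item a \emph{last leg} from $v_i$ to $G$, carrying the passenger left at $v_i$ by plane $i+1$.
\end{enumerate}
A leg may contain no flight, and the last leg of plane $p$ contains none. There are $k$ through trips in all, so $t$ passengers are delivered.

\medskip
A plane never has to wait except before its last leg. When all flights leave as early as possible, the makespan is thus the largest duration of the route of a plane or the walk of a passenger. The rest of this section proves the following statement.

\stat{Proposition I} For every plan $\pi$ there is a relay plan of cost at most $C(\pi)$ and makespan at most $2M(\pi)-L$.

\medskip
The new planes will fly consecutive pieces of the returns of $\pi$. We cut a return inside a wait. The walk of the waiting passenger then brings one plane from $I$ to the cut and takes another from the cut to $G$. A route obtained in this way exceeds $M(\pi)$ by at most the waiting time inside its piece. We therefore space the cuts by waiting time, and let each passenger pay for one cut or one through trip on average.

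\subsection{Spreading the Passengers along the Returns}

Let $T=M(\pi)$ and $S=T-L$, and fix $k$ returns as in Property I. The \emph{slack} $\sigma_x$ of passenger $x$ is the total length of her waits. Her walk $P_x$ has duration $T-\sigma_x$, so $0\le\sigma_x\le S$.

We parameterize each return $R$ by an interval $[0,\nu_R)$. A wait of $x$ of length $\omega>0$ receives a subinterval of \emph{width} $\omega/\sigma_x$, and these subintervals follow the order of $R$. As $s$ crosses the subinterval, a clock $\theta(s)$ runs backward through the wait at speed $\sigma_x$. Each passenger has so far received total width at most 1. We bring it to exactly 1 by appending a subinterval for her at the end of the first return. On that subinterval the city is $I$ and $\theta=0$.

Every parameter $s$ now has a passenger, a city and a clock value. Let $\sigma(s)$ be the slack of its passenger. Let $w(s)$ be the waiting time that $R$ has traversed before $s$, and $f(s)$ the total length of the runs before $s$. The function $w$ is continuous, with $w(0)=0$ and $w(\nu_R)=W_R$. Call $\mu_R=\nu_R-1$ the \emph{weight} of $R$.

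\stat{Property II}
\begin{enumerate}
\item $\theta(s)=T+f(s)-w(s)$.
\item For $s\le s'$, we have $w(s')-w(s)\le\int_s^{s'}\sigma\le(s'-s)S$.
\item The walk of the passenger of $s$ splits, at the city of $s$, into a \emph{prefix} of duration at most $\theta(s)$ and a \emph{suffix} of duration at most $T-\theta(s)$.
\item The weights are positive and sum to $p$. Moreover, $T\le tS$.
\end{enumerate}

\stat{Proof} The clock starts at $T$, advances along runs and goes back along waits, which gives 1. The slope of $w$ is $\sigma$ on waits and $0$ on the appended subintervals, which gives 2. In $\pi$, the passenger of $s$ is in the city of $s$ at time $\theta(s)$, which gives 3. The widths sum to $t$, so the weights sum to $t-k=p$. Finally, \eqref{eq:F} and 2 give $T\le W_R\le\nu_RS$. Since $S<T$ and $\nu_R\le t$, we get $\nu_R>1$ and $T\le tS$.\done

Many returns may be too short to be cut. Their passengers are handled together. A \emph{pool} is a finite union of parameter intervals whose total width is an integer $j\ge1$. To \emph{sample} it with offset $u\in(0,1)$, rearrange it along $[0,j)$ by non-decreasing slack, and pick the passengers at $u,u+1,\dots,u+j-1$. Repetitions are allowed.

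\stat{Property III} The slacks of the picked passengers sum to at least $\int_{\rm pool}\sigma-(1-u)S$. If $u$ is uniform, the expected number of times a passenger is picked is her width in the pool.

\stat{Proof} After the rearrangement, $\sigma(u)\ge\int_0^u\sigma$, and $\sigma(u+i)\ge\int_{u+i-1}^{u+i}\sigma$ for $i\ge1$. The remaining interval has width $1-u$, and $\sigma\le S$ on it. The second claim holds because $u+i$ is uniform on $(i,i+1)$.\done

\subsection{Constructing the Plan}

\noindent{\bf Groups}: Scan the returns in any order, and close a group as soon as its total weight is at least 1. The last return added is the \emph{main return} of the group. The earlier ones form its \emph{head} $\mathcal A$, of weight $\mu_{\mathcal A}<1$. Since $p\ge1$, the number $J$ of closed groups is positive. The returns left at the end join the last group as its \emph{tail} $\mathcal B$, of weight $\mu_{\mathcal B}<1$. All other groups have an empty tail.

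Within a group, $\nu,w,f,\theta,W,F$ refer to the main return. Put
\[
a=1-\mu_{\mathcal A},\qquad b=\nu-1+\mu_{\mathcal B}.
\]
Then $b-a$ is the weight of the group minus 1, so $0<a\le b<\nu$. We split the parameters of the group in three:
\begin{itemize}
\item the \emph{head pool} contains all parameters of the returns in $\mathcal A$ and the interval $[0,a)$ of the main return, and has width $|\mathcal A|+1$;
\item the \emph{cut zone} is the interval $[a,b)$ of the main return;
\item the \emph{tail pool} contains all parameters of the returns in $\mathcal B$ and the interval $[b,\nu)$ of the main return, and has width $|\mathcal B|+1$.
\end{itemize}

\noindent{\bf Cuts}: Lay the $J$ cut zones end to end on the real line. Their total width is the integer $p-J$. Draw $\xi$ uniformly in $[0,1)$ and cut at the points of $\xi+\mathbb Z$. We ignore the finitely many $\xi$ for which such a point is an end of a zone. There are exactly $p-J$ cuts.

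In the coordinates of one group, let $a+u$ be the first point of this lattice after $a$, and $b-u'$ the last one before $b$. Each of $u$ and $u'$ is uniform on $(0,1)$. Either the cuts of the group are $a+u,a+u+1,\dots,b-u'$, or the group has no cut and
\begin{equation}\label{eq:nocut}
u+u'=b-a+1.
\end{equation}

\noindent{\bf Head and tail walks}: Sample the head pool with offset $u$. Alternate the walks of the $|\mathcal A|+1$ picked passengers, flown loaded, with the $|\mathcal A|$ returns of the head, flown empty. This gives the \emph{head walk}, from $I$ to $G$. The \emph{tail walk} is built in the same way from the tail pool, with offset $u'$.

\medskip\noindent{\bf Routes}: A group without a cut gets one plane. It flies the head walk, the main return and the tail walk. A group with cuts gets:
\begin{enumerate}
\item a plane that flies the head walk, the main return up to the first cut, and the suffix at that cut;
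\item for any two consecutive cuts $s$ and $s+1$, a plane that flies the prefix at $s$, the main return from $s$ to $s+1$, and the suffix at $s+1$;
\item a plane that flies the prefix at the last cut, the rest of the main return, and the tail walk.
\end{enumerate}
Prefixes and suffixes are flown loaded. Each use of a walk $P_x$ serves a different passenger of the new plan.

There are $J+(p-J)=p$ planes. Number them group by group, in the above order. Take for the $v_i$ the cities of the cuts, and take $v_i=G$ with a trivial last leg at the end of each group. Each return is followed by exactly one through trip. We have therefore built a relay plan.

\subsection{Makespan and Cost}

\stat{Proof of Proposition I} Every passenger of the new plan follows some $P_x$, of duration at most $T$. For the makespan, it remains to show that every route has duration at most $T+S=2T-L$.

By \eqref{eq:F}, the duration $D_{\mathcal A}$ of the head walk satisfies
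\[
D_{\mathcal A}\le\sum_{R\in\mathcal A}(W_R-T)+\sum_{x\text{ picked}}(T-\sigma_x)=T+\sum_{R\in\mathcal A}W_R-\sum_{x\text{ picked}}\sigma_x .
\]
By Property II.2, the integral of $\sigma$ over the head pool is at least $\sum_{R\in\mathcal A}W_R+w(a)$. Property III, and the same argument for the tail, give
\begin{equation}\label{eq:ends}
D_{\mathcal A}\le T-w(a)+(1-u)S,\qquad D_{\mathcal B}\le T-(W-w(b))+(1-u')S.
\end{equation}
We now apply Property II and \eqref{eq:ends} to the three kinds of route in a group with cuts. With $s=a+u$, the first has duration at most
\[
D_{\mathcal A}+f(s)+T-\theta(s)=D_{\mathcal A}+w(s)\le D_{\mathcal A}+w(a)+uS\le T+S.
\]
The second has duration at most
\[
\theta(s)+f(s+1)-f(s)+T-\theta(s+1)=T+w(s+1)-w(s)\le T+S.
\]
With $s=b-u'$, the third has duration at most
\[
\theta(s)+F-f(s)+D_{\mathcal B}=W-w(s)+D_{\mathcal B}\le W-w(b)+u'S+D_{\mathcal B}\le T+S.
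\]
In a group without a cut, \eqref{eq:nocut} gives
\[
D_{\mathcal A}+F+D_{\mathcal B}\le T+w(b)-w(a)+(2-u-u')S\le T+(b-a+2-u-u')S=T+S.
\]
So the bound on the makespan holds for every $\xi$.

The new plan flies each of the $k$ returns once. It also flies one copy of $P_x$ each time $x$ is picked from a pool or is the passenger of a cut. The expected number of such copies is the total width of $x$, which is 1. In $\pi$, the returns and the $t$ walks $P_x$ use pairwise distinct flights. The expected cost is therefore at most $C(\pi)$, and some $\xi$ achieves this bound.\done

In conclusion, restricting the search to relay plans at most doubles the delay and never raises the cost.

\section{The Solver}\label{sec:solver}

\subsection{Relay Plans as Shortest Paths}

In a relay plan, consecutive planes interact through one city and one time. They can thus be planned one after the other.

\stat{Property IV} If all durations are positive integers, a cheapest relay plan of makespan at most an integer $H$ can be found, or shown not to exist, in time polynomial in $H$ and the size of the instance.

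\stat{Proof} Let $\kappa(v,v',\tau)$ be the least cost of a walk from $v$ to $v'$ of duration at most $\tau$. It is computed for $\tau=0,\dots,H$ by induction on $\tau$.

Build a graph on the states $(i,j,v,\tau)$ with $1\le i\le p$, $0\le j\le k$, $v\in V$ and $0\le\tau\le H$. Such a state says that plane $i$ stands empty at $v$ at time $\tau$, and that $j$ through trips have been planned. The arcs are:
\begin{center}
\begin{tabular}{lll}
move & arc & cost\\\hline
start & source $\to(1,0,G,\tau)$ & $\kappa(I,G,\tau)$\\
empty leg, $\tau'\ge\tau$ & $(i,j,v,\tau)\to(i,j,v',\tau')$ & $\kappa(v,v',\tau'-\tau)$\\
through trip, $\tau'\ge\tau$ & $(i,j,I,\tau)\to(i,j+1,G,\tau')$ & $\kappa(I,G,\tau'-\tau)$\\
handover, $\tau'\le\tau$ & $(i,j,v,\tau)\to(i+1,j,v,\tau')$ & $\kappa(I,v,\tau')+\kappa(v,G,H-\tau)$
\end{tabular}
\end{center}
In a handover, plane $i+1$ brings a passenger to $v$ by time $\tau'$. Plane $i$ leaves with her at time $\tau\ge\tau'$ and reaches $G$ by time $H$. So a path from the source to $(p,k,G,H)$ gives a relay plan of makespan at most $H$ and of the same cost.

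Conversely, such a relay plan gives a path of no larger cost. At each handover, take for $\tau'$ the duration of the first leg of plane $i+1$, and for $H-\tau$ that of the last leg of plane $i$. One shortest path computation therefore suffices.\done

\stat{Proof of Theorem I} Let $\eta=1/\lceil 3(t+1)/\varepsilon\rceil$ and $q=(2k+3)|V|$. Consider the deadlines $B=L(1+\eta)^j$ for $j=0,1,\dots$, up to the first that exceeds $q\max_ed_e$. There are polynomially many. For each $B$, round all durations up to multiples of $\eta B/q$, take this quantity as the time unit, and apply Property IV with $H=q/\eta+q$. Output all plans found. The plan found for $B$ has true makespan at most $(1+\eta)B$.

Let $\pi$ have makespan $T$ and delay $S$. Take the relay plan of Proposition I and erase the cycles within each leg and each through trip, which increases neither objective. Each route and each passenger's walk now has at most $q$ flights. Hence its makespan $T'$ lies between $L$ and $q\max_ed_e$, and some deadline satisfies $T'\le B\le(1+\eta)T'$. For this deadline, the rounded makespan is at most $q/\eta+q=H$.

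The solver therefore outputs a plan of cost at most $C(\pi)$. Since $T\le tS$ by Property II.4, its makespan is at most
\[
(1+\eta)^2(T+S)\le T+S+3\eta(t+1)S\le L+(2+\varepsilon)S .
\]
This is the claimed bound.\done

\subsection{Use as a Reference}

The output encloses the true front. Let $\widehat T$ be the least makespan of an output plan of cost at most $C$. Then the least makespan of any plan of cost at most $C$ lies between $L+(\widehat T-L)/(2+\varepsilon)$ and $\widehat T$.

Two variants need no new argument. The \emph{risk} objective of \cite{SSV} is the largest risk of a visited city. It is preserved, together with the cost, by running the solver once for each risk threshold on the cities that respect it.

Suppose next that every plane has $m$ seats. For fixed flights, the number of deliverable passengers is a maximum flow in the time-expanded network, with capacity $m$ on flights and no bound on the ground. This is $m$ times its value for one seat. The front is thus that of the single-seat instance with $\lceil t/m\rceil$ passengers.

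\section{Hard Instances}\label{sec:hard}

We now prove Theorem II. Fix an integer $N\ge\max(2,14/\varepsilon)$.

The returns of our instances will contain \emph{long} edges, of duration $N$, and \emph{short} edges, of duration 1. In time less than $2N$ a plane can fly only one long edge, and nearly all planes are needed for these. The short edges must then be flown in passing, which is possible only if the returns encode a good colouring of a graph.

\subsection{Colourings and Labels}

We use two published results.
\begin{itemize}
\item There is $\gamma_0\in(0,1]$ for which the following is NP-hard \cite{Petrank,FHKS}. Given a 5-regular graph $\Gamma$ on $k$ vertices, distinguish the case where $\Gamma$ is 3-colourable from the case where every 3-colouring leaves at least $\gamma_0k$ edges monochromatic. In the second case we call $\Gamma$ \emph{far}.
\item For fixed $D\ge3$ and all large even $k$, one can construct in polynomial time a $D$-regular graph on $k$ vertices whose non-trivial eigenvalues have absolute value at most $2\sqrt{D-1}+1$ \cite[Theorem 1.3]{Alon}.
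\end{itemize}
Let $\Gamma$ have vertex set $[k]$. Then $k$ is even, and we may assume that it is large. Put $K=2N$ and $\lambda=1/(8K)$. Choose $D\ge3$ with $2\sqrt{D-1}+1\le\lambda D$, and take an expander on $[k]$ as above.

By K\"onig's theorem, the adjacency matrix of $\Gamma$ is a sum of five permutation matrices, and that of the expander is a sum of $D$. Call the permutations $g_1,\dots,g_5$ and $g_6,\dots,g_\Delta$, where $\Delta=D+5$. The eigenvalue bound gives, for every $\psi:[k]\to\mathbb R$,
\begin{equation}\label{eq:exp}
\sum_{i>5}\sum_v\psi(v)\psi(g_i(v))\le D\Bigl(\frac{1-\lambda}{k}\Bigl(\sum_v\psi(v)\Bigr)^2+\lambda\sum_v\psi(v)^2\Bigr).
\end{equation}

\stat{Definition} (Labels, helpers, deficit) A \emph{label} is a pair $\alpha=(v,a)\in[k]\times\{1,2,3\}$. Its set of \emph{$i$-helpers} $\mathcal H_i(\alpha)$ consists of the labels $(g_i(v),b)$, where $b\ne a$ if $i\le5$ and $b$ is arbitrary if $i>5$. For a multiset of labels with multiplicities $m$, the \emph{deficit} is
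\[
\mathrm{def}(m)=\sum_\alpha\sum_{i=1}^{\Delta}\max\bigl(0,\ m(\alpha)-K\,m(\mathcal H_i(\alpha))\bigr),
\]
where $m$ of a set is the sum of the multiplicities of its elements.

\medskip
A plan may use the same return many times, which is why we consider multisets. The expander makes such repetition unprofitable.

\stat{Property V} If $\Gamma$ is far and $k/2\le\sum_\alpha m(\alpha)\le k$, then $\mathrm{def}(m)\ge\gamma k$, where $\gamma=\gamma_0/(320K)$.

\stat{Proof} Let $m_v=\sum_am(v,a)$, and let $\phi k$ be the number of vertices with $m_v>0$.

Suppose that $\phi\le\lambda$. For $i>5$ and $v'=g_i(v)$,
\[
\sum_a\min(m(v,a),Km_{v'})\le\min(m_v,3Km_{v'})\le\sqrt{3K\,m_vm_{v'}}.
\]
Apply \eqref{eq:exp} to $\psi(v)=\sqrt{m_v}$, for which $(\sum\psi)^2\le\phi k\sum m_v$ by Cauchy--Schwarz. This gives
\[
\mathrm{def}(m)\ge D\bigl(1-\sqrt{3K}(\phi+\lambda)\bigr)\sum_vm_v\ge\tfrac12\sum_vm_v\ge k/4 .
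\]

Suppose that $\lambda<\phi\le1-\gamma_0/20$. By \eqref{eq:exp} for the indicator of $\{v:m_v>0\}$, at least $D(1-\lambda)\phi(1-\phi)k\ge\gamma k$ pairs $(v,i)$ with $i>5$ have $m_v>0$ and $m_{g_i(v)}=0$. Each adds at least 1 to the deficit.

Suppose finally that $\phi>1-\gamma_0/20$. Since $\sum m_v\le k$, at most $(1-\phi)k$ vertices have $m_v\ge2$. So all but $\gamma_0k/10$ vertices have $m_v=1$. Colour those by their label and the others arbitrarily. The others meet at most $\gamma_0k/2$ edges, so at least $\gamma_0k/2$ monochromatic edges join two vertices with $m_v=1$. Each of these edges gives a different term equal to 1 with $i\le5$.\done

\subsection{The Network}

Let $\ell$ be a fixed integer larger than $42N^2/\gamma$, and let $Q=\Delta\ell$. Split $1,\dots,Q$ into $\Delta$ consecutive \emph{blocks} of $\ell$ indices. The numbers of planes and passengers are
\[
p=k(Q+6N),\qquad t=p+k.
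\]
Each label $\alpha$ has a \emph{chain}, which is a path
\[
G\ \overset{\text{ramp}}{\cdots\cdots}\ y^\alpha_0,y^\alpha_1,\dots,y^\alpha_Q\ \overset{\text{ramp}}{\cdots\cdots}\ x^\alpha_0,x^\alpha_1,\dots,x^\alpha_Q\ \overset{\text{ramp}}{\cdots\cdots}\ I.
\]
Chains share only $I$ and $G$. Each of the three \emph{ramps} has $2N$ edges. We call $y^\alpha_{r-1}y^\alpha_r$ the \emph{short edge} $r$ of the chain, and $x^\alpha_{r-1}x^\alpha_r$ its \emph{long edge} $r$. The \emph{height} $h$ is 3 at $G$, 2 at the $y$'s, 1 at the $x$'s and 0 at $I$. It changes by $1/(2N)$ along each ramp edge.

We add \emph{links}, each with a lower and an upper end:
\begin{itemize}
\item one from $I$ to $v$ and one from $v$ to $G$, for each inner vertex $v$ of a chain;
\item a \emph{cross link} from $x_r^\beta$ to $y^\alpha_{r-1}$, whenever $r$ is in block $i$ and $\beta\in\mathcal H_i(\alpha)$.
\end{itemize}
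This pattern gives three instances. In all of them, chain edges are two-way, long edges have duration $N$ and short edges have duration 1.

\stat{The toll instance $\Pi_1$} It is undirected, and ramp edges have duration 1. A link from $v$ up to $v'$ is a path of two unit edges through its own \emph{toll city}, of cost $\lceil h(v')\rceil-\lfloor h(v)\rfloor\in\{1,2,3\}$. All other cities have cost 0.

\stat{The one-way instance $\Pi_2$} This is $\Pi_1$ with all links directed upward and all costs set to 0.

\stat{The instance $\Pi_3$} It is undirected, with zero costs, and ramp edges have duration $1/2$. Only links between integer heights are kept. A link from $v$ up to $v'$ is a single edge of duration $N(h(v')-h(v))$.

\medskip
In $\Pi_3$, the \emph{net duration} of a flight is its duration minus $N$ times its gain in height. It is $N$ on a long edge, 1 on a short edge or down a ramp edge, 0 up a ramp edge or a link, and at least $2N$ down a link. A walk from $I$ to $G$ lasts $3N$ plus its net duration, and $L=3N$.

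\subsection{Colourable Graphs}

\stat{Proposition II} If $\Gamma$ is 3-colourable, then $\Pi_1$ has a plan of makespan at most $N+7$ and cost $3t$, $\Pi_2$ has a plan of makespan at most $N+7$, and $\Pi_3$ has a plan of makespan at most $4N+1$.

\stat{Proof} Let $\chi$ be a proper colouring, and select the $k$ chains of the labels $\alpha_v=(v,\chi(v))$. We start with too many planes and passengers, and then merge some of them.

On each selected chain, take one passenger for each vertex $v$, ends included, and give her a walk from $I$ to $G$ through $v$:
\begin{itemize}
\item If $v$ has height 1 or 2, she takes the links from $I$ to $v$ and from $v$ to $G$. If $v$ is $I$ or $G$, she takes the two links through some vertex of height 1.
\item Suppose that $v$ is inside a ramp, in $\Pi_1$ or $\Pi_2$. If $v$ is at most $N$ edges from the foot, she takes the link from $I$ to the foot, climbs to $v$, and takes the link to $G$. Otherwise she takes the link from $I$ to $v$, climbs to the top, and takes the link to $G$.
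\item If $v$ is inside a ramp in $\Pi_3$, she takes the link from $I$ to the foot, climbs the whole ramp, and takes the link to $G$.
\end{itemize}
The link to the foot is omitted when the foot is $I$, and the link from the top when the top is $G$. Take also one plane for each edge $vv'$ of the chain, oriented from $G$ to $I$. It brings the passenger of $v$ from $I$ to $v$, flies empty to $v'$, and takes the passenger of $v'$ on to $G$.

Now let $v\in[k]$ and let $r$ be in block $i$. Put $\alpha=\alpha_v$ and $\beta=\alpha_{g_i(v)}$. Since $\chi$ is proper, $\beta\in\mathcal H_i(\alpha)$. Merge the passengers of $x^\beta_r$ and $y^\alpha_{r-1}$ into one, who follows the three links through $I,x^\beta_r,y^\alpha_{r-1},G$. Merge the plane of long edge $r$ of $\beta$ and the plane of short edge $r$ of $\alpha$ into one, with route
\[
I\Rightarrow x^\beta_{r-1}\to x^\beta_r\Rightarrow y^\alpha_{r-1}\to y^\alpha_r\Rightarrow G.
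\]
Since $g_i$ is a permutation, each long or short edge of a selected chain takes part in exactly one merge. There remain $k(2Q+6N)-kQ=p$ planes and $p+k=t$ passengers. In $\Pi_1$, each passenger's walk costs 3 and the empty flights cost nothing.

Consider the timing in $\Pi_1$ and $\Pi_2$. A merged plane reaches $x_r^\beta$ at time $N+2$, where its next passenger has stood since time 2. It reaches $y^\alpha_{r-1}$ at time $N+4$. So every passenger who changes planes at height 2 is there by time $N+4$, and the merged planes finish at time $N+7$.

The plane of a ramp edge has two loaded legs, at most one of which uses the ramp. One of them takes at most $N+2$ and the other at most 4, so its route takes at most $N+7$. If it waits at some $y_0^\alpha$, it finishes at time $N+6$. If it waits elsewhere, it does so for a passenger who is never held up, and it finishes by time $N+4$.

In $\Pi_3$, measure time at a city $v$ from the instant $Nh(v)$, so that flights take their net durations. All loaded flights then take no time. Every passenger reaches each of her transfer cities by time $N$, and those at height 1 at time 0. All planes thus finish by time $N+1$, which is $4N+1$ in real time.\done

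\subsection{Far Graphs}

Call \emph{descent} a flight that goes down a link, or down one of the two edges of a link. The \emph{effort} of a plane counts $N$ for each flight on a long edge, 1 for each flight on a short edge, and 1 for each flight down a ramp edge. Put $z=k/(2Q+2)$.

\stat{Proposition III} If $\Gamma$ is far, then none of the three networks admits a plan for $t$ passengers with at most $p+z$ planes, at most $z$ descents, and all efforts less than $2N$.

\stat{Proof} Assume that such a plan exists. We derive from it a multiset of small deficit.

\emph{The returns.} By Property I there are at least $k-z$ disjoint returns, of which at most $z$ contain a descent. Keep $k'=\lceil k-2z\rceil$ returns without a descent, so that $k/2\le k'\le k$. Erase cycles to make each a simple path from $G$ to $I$. Such a path uses no link at $I$ or $G$, so it consists of chain edges and upward cross links.

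The part after its last cross link, or the whole path if there is none, is a final segment of some chain $\alpha$. Give the path the label $\alpha$, and let $m$ be the resulting multiset of $k'$ labels. The final segment contains all $Q$ long edges of $\alpha$. It misses short edges of $\alpha$ only if it starts at some $y^\alpha_{r-1}$, and then it misses $r-1$ of them. In that case the previous segment of the path runs along a chain $\beta$ from height at least 2 to $x_r^\beta$, so it contains $r$ further long edges.

\emph{The planes.} No plane flies two long edges. Hence $Qk'$ distinct planes are \emph{assigned} to the long edges of the final segments. The number of other planes is at most
\[
p+z-Q(k-2z)=6Nk+(2Q+1)z\le7Nk-z .
\]
The further long edges found above are flown by these other planes. So the final segments miss at most $7Nk$ short edges in total. Call a plane \emph{regular} if it is assigned and makes no descent. At most $7Nk$ planes are not regular, and each of them flies fewer than $2N$ short edges.

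\emph{Where a regular plane can go.} Consider a regular plane assigned to long edge $r$ of chain $\beta$, with $r$ in block $i$, and suppose that it flies a short edge. It loses height only on ramp edges, and less than 1 in total. So it is never at height 2 before its long edge, and never at $I$ after it. Also, it never comes back to height 2 after visiting $G$.

After its long edge it is at $x_r^\beta$, with $r\ge1$, and it cannot fly another long edge. Its only way to height 2 is thus a cross link from $x_r^\beta$ to some $y^\alpha_{r-1}$ with $\beta\in\mathcal H_i(\alpha)$. From then on its height exceeds 1, so it takes no other cross link, and all its short edges lie on chain $\alpha$. Its effort leaves room for fewer than $N$ of them, so their indices differ from $r$ by less than $N$.

\emph{Counting.} The \emph{core} of a block is the block without its first $N$ and last $N$ indices. It has at least $\ell/2$ indices. Consider the short edges of chain $\alpha$ in the core of block $i$. A regular plane that flies one of them is assigned to block $i$ of a chain in $\mathcal H_i(\alpha)$. There are at most $\ell\,m(\mathcal H_i(\alpha))$ such planes, with fewer than $N$ such flights each. On the other hand, each of the $m(\alpha)$ final segments contains or misses each of these edges. Therefore
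\[
m(\alpha)\,\ell/2\le N\ell\,m(\mathcal H_i(\alpha))+e(\alpha,i),
\]
where $e(\alpha,i)$ counts the misses of these edges and the flights on them by planes that are not regular. We have $\sum_{\alpha,i}e(\alpha,i)\le7Nk+14N^2k\le21N^2k$. Since $K=2N$, it follows that
\[
\mathrm{def}(m)\le42N^2k/\ell<\gamma k,
\]
which contradicts Property V.\done

\stat{Proof of Theorem II} Let $\delta=z/(6t)=1/\bigl(12(Q+1)(Q+6N+1)\bigr)$, which depends only on $\varepsilon$. Let $\Gamma$ be far, and consider plans with at most $(1+\delta)p\le p+z$ planes.

\emph{The toll instance.} Assume that a plan for $\Pi_1$ has makespan less than $2N$ and cost at most $(1+\delta)3t=3t+z/2$. All efforts are then less than $2N$. We bound the number of descents.

Call \emph{ascent} two consecutive flights of a passenger that take her from the lower end of a link to its upper end. For $j\in\{1,2,3\}$, let $h_j=\min(j,\max(j-1,h))$. The toll of a link is the number of $j$ for which $h_j$ is larger at its upper end than at its lower end.

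Along a passenger's walk, each $h_j$ rises by 1 overall. Ramp edges contribute less than 1 to this, because she flies fewer than $2N$ of them. So each $h_j$ is raised by one of her ascents, and her ascents cost at least 3. All ascents together cost at least $3t$. Hence at most $z/2$ landings at toll cities lie outside ascents. Every take-off from a toll city follows a landing there, so at most $z/2$ such take-offs lie outside ascents. A descent is one of these landings or take-offs. There are thus at most $z$ descents, which contradicts Proposition III.

\emph{The one-way instance.} In $\Pi_2$ there are no descents, so Proposition III excludes a makespan less than $2N$.

\emph{The metric clique.} Assume that a plan for $\Pi_3$ has makespan less than $5N$. Delete every empty flight that is not followed, later on the same plane, by a loaded one. A non-empty route, continued by the rest of the walk of its last passenger, goes from $I$ to $G$ in time less than $5N$. Its net duration is therefore less than $2N$. So it has no descent and its effort is less than $2N$, which contradicts Proposition III.

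Now join all pairs of cities except $\{I,G\}$, with their distances in $\Pi_3$ as durations. This metric clique also has $L=3N$. It contains every edge of $\Pi_3$, with no larger duration, and each of its flights can be replaced by a shortest path of $\Pi_3$. For any fleet, it thus has the same least makespan as $\Pi_3$.

\emph{The gaps.} The choice of $N$ gives
\[
(2-\varepsilon)(N+7)<2N,\qquad(2-\varepsilon)(N+1)<2N,\qquad(5/4-\varepsilon)(4N+1)<5N.
\]
When $\Gamma$ is 3-colourable, Proposition II shows that each algorithm listed in the theorem would output a plan of a kind that we have just excluded for far graphs. It would therefore distinguish the two cases. The instances are built in polynomial time. Their durations and costs are half-integers bounded in terms of $N$.\done

\section{Conclusion and Perspectives}

We have shown that, unless $\mathrm{P}=\mathrm{NP}$, the threshold for approximating the makespan along the Pareto front of general \MZ, at no extra cost, is exactly 2. It is the same for directed and undirected networks. Both bounds come from following the empty flights of a plan forward in time and its waits backward.

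For benchmarking, the solver gives a certified band around the front on every network. It also shows that a large number of non-dominated paths is no obstacle to approximation. Conversely, our hard instances have bounded durations and costs, so their simple paths take only polynomially many objective values. Their difficulty lies in the coordination of the planes.

We have not implemented the solver or optimized its running time, and three questions remain open. On metric cliques the threshold is 2 for the delay, but for the makespan we only place it between $5/4$ and 2. On undirected networks the allowance $\delta$ is very small, and a larger allowance on the cost might permit a better factor. Finally, our hard instances have a growing fleet, so they do not exclude an approximation scheme for each fixed number of planes.

\end{document}
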